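\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\allowdisplaybreaks

\title{\bf Ex-Ante Metric Distortion under Group-Fair Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with metric costs are partitioned into $k\ge 2$ groups, and a mechanism that sees only their rankings and their groups must choose a lottery over the alternatives. For the group-fair objectives Max-of-Avg and Avg-of-Max, randomization cannot bring the worst-case distortion below $3$ if the outcome is evaluated after the draw. We study the \emph{ex-ante} distortion, in which the objective is applied to the expected costs of the agents and compared with the cost of the best single alternative. Our main result is that, with arbitrarily many agents and alternatives, the optimal ex-ante distortion for Max-of-Avg is $3-1/k+O(k^{-4/3})$. It is achieved in polynomial time. We also show that a stable lottery has ex-ante distortion at most $3-1/(2k)$ for every $k\ge2$. For Avg-of-Max with any number of groups of at most $\lambda\ge2$ agents each, the optimal ex-ante distortion lies between $3-1/\lambda$ and $3-1/(2\lambda)$. When all groups have the same size, the stable-lottery mechanisms do not need to know who belongs to which group.
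\end{abstract}

\section{Introduction}

A voting rule sees rankings, but the quality of its decision depends on the costs behind them. The \emph{distortion} of the rule is the worst-case ratio between the cost of its decision and the cost of the best alternative. When costs are distances in a metric space and the goal is to minimize their sum, the best deterministic rules have distortion $3$ \cite{ABEPS,GHS}. Lotteries do better \cite{CRWW}, and the best randomized distortion is now known to lie between $2.1126$ and $2.1248$ \cite{CR,Cai}.

The sum of the costs says little about how a decision treats the districts, departments or communities that make up an electorate. Amanatidis, Anshelevich, Jerrett and Voudouris \cite{AAJV} therefore studied two objectives from \cite{AFV} that account for a partition of the agents into groups. \emph{Max-of-Avg} is the average cost in the worst-off group. \emph{Avg-of-Max} is the average, over the groups, of the cost of the worst-off member. They analyzed deterministic mechanisms, showed that these cannot beat $3$ from rankings even if they know the groups, and asked what randomization can achieve.

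The answer depends on when fairness is assessed. \emph{Ex post}, one draws the winner and then identifies the worst-off group. Under this reading the barrier of $3$ remains \cite{Abam}, for a simple reason: if two groups have opposite rankings, every suboptimal winner can be bad for one of them. \emph{Ex ante}, one asks that no group have a large expected cost. This is the relevant notion when a lottery is used to compromise between groups, or when it describes a rotation among alternatives over time. The recent improvements for the sum do not carry over directly. A lottery that lowers the total cost may do so at the expense of one group, and that group alone determines Max-of-Avg. We ask whether all groups can gain from randomization at once, and by how much.

\subsection{Our Contribution}

We consider randomized mechanisms that know the rankings and the groups, but no distances. All our results concern the ex-ante distortion, with the best single alternative as the benchmark. Table~\ref{tab} summarizes them.

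In Section~\ref{sec:stable} we show that the barrier of $3$ can be broken, and we determine the order of the improvement for both objectives. For Max-of-Avg with $k\ge2$ groups, no mechanism has distortion below $3-1/k$, and a stable lottery achieves $3-1/(2k)$. For Avg-of-Max the same bounds hold with $k$ replaced by the largest group size $\lambda\ge2$, when the number of groups is unrestricted. If the groups have equal size, these lotteries need only the value of $k$ or $\lambda$, so the guarantee holds for all such partitions simultaneously.

Section~\ref{sec:main} contains our main result. For Max-of-Avg, the lower bound is tight up to a lower-order term: the optimal distortion is
\[
3-\frac1k+O\big(k^{-4/3}\big).
\]
Thus the largest improvement over $3$ that can be guaranteed to each of $k$ groups is $(1-o(1))/k$. The proof constructs a new stationary lottery, in which members of each group propose alternatives that would be close to optimal in the metrics that are bad for their group. The resulting gains and losses of different groups cancel. What remains is a saving from pairs of proposals made by the same group. We have not optimized the constant in the error term, and for small $k$ our best explicit bound is that of Section~\ref{sec:stable}.

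\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & Lower bound & Upper bounds\\ \hline
Max-of-Avg, & $3-1/k$ (Theorem~\ref{thm:moa-lower}) & $3-1/(2k)$ (Theorem~\ref{thm:moa-upper})\\
$k\ge2$ groups & & $3-1/k+O(k^{-4/3})$ (Theorem~\ref{thm:main})\\ \hline
Avg-of-Max, & $3-1/\lambda$ (Theorem~\ref{thm:aom-lower}) & $3-1/(2\lambda)$ (Theorem~\ref{thm:aom-upper})\\
groups of size at most $\lambda$, $\lambda\ge2$ & & \\ \hline
\end{tabular}
\caption{Our bounds on the optimal ex-ante distortion of ordinal mechanisms. The number of alternatives is unrestricted. So are the group sizes for Max-of-Avg, and the number of groups for Avg-of-Max.}
\label{tab}
\end{table}

\subsection{Related Work}

Distortion was introduced by Procaccia and Rosenschein \cite{PR}, and its metric version by Anshelevich et al.\ \cite{ABEPS}. For the sum of the costs, Random Dictatorship has distortion $3$ \cite{AP,FFG}. Charikar et al.\ \cite{CRWW} were the first to improve on this, and Frank \cite{Frank} and Ye \cite{Ye} reached $5/2$. The best current bounds, due to Shah \cite{Shah} and Cai et al.\ \cite{Cai}, use variants of stable lotteries \cite{CJMW,CRTW}. This setting is the case $k=1$ of Max-of-Avg, which our results do not address. Goel, Hulett and Krishnaswamy \cite{GHK} showed how to transfer a deterministic guarantee for the sum to other symmetric objectives, at an additive loss of $2$.

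Max-of-Avg and Avg-of-Max originate in distributed voting \cite{AFV}. In the centralized model, Amanatidis et al.\ \cite{AAJV} proved a tight bound of $5$ for Max-of-Avg for deterministic ordinal mechanisms that ignore the groups. For mechanisms that know the groups, they obtained $3$ when there are two alternatives or when the distances between alternatives are known. Voudouris \cite{V} studied group-fair objectives in facility assignment. Closest to our work, Abam et al.\ \cite{Abam} proved that randomized distributed mechanisms achieve ex-post distortion $3$ for both objectives, and that this is tight. Their upper bound also holds ex ante, and we know of no better earlier bound. Barak and Talgam-Cohen \cite{BT} contrasted ex-ante and ex-post guarantees for egalitarian facility location, where agents report their positions.

We use several known ideas. Decomposing a metric into balls around the optimum comes from \cite{CR,CRWW}, and Lemma~\ref{lem:levels} is a variant of Lemma~3 in \cite{Shah}. Answering an adversary with its own strategy is the standard way to obtain stable lotteries. The use of their stationarity to bound distortion appears in \cite{Cai,Shah}. Letting agents choose from the top quantiles of a common lottery is related to ordinal Lindahl equilibria \cite{NSL}.

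\section{Preliminaries}

There is a set $N$ of agents, partitioned into a set $G$ of $k$ nonempty groups, and a set $A$ of $m$ alternatives. Each agent $v$ reports a strict ranking $\succ_v$ of $A$. A pseudometric $d$ on $N\cup A$ is \emph{consistent} if $a\succ_v b$ implies $d(v,a)\le d(v,b)$. A \emph{mechanism} maps the rankings and the groups to a lottery $q$ over $A$. We write $d(v,q)=\sum_c q(c)d(v,c)$, and $\E_{v\in S}$ for the average over a set $S$ of agents. The two ex-ante objectives are
\[
\text{Max-of-Avg}(q)=\max_{g\in G}\ \E_{v\in g}\, d(v,q),
\qquad
\text{Avg-of-Max}(q)=\frac1k\sum_{g\in G}\max_{v\in g} d(v,q).
\]
We write $\cost(q)$ when the objective is clear, and identify an alternative with the lottery that always selects it. The \emph{distortion} of a mechanism is the supremum of $\cost(q)/\min_{o\in A}\cost(o)$ over all instances and consistent metrics, with $0/0=1$. The \emph{ex-post} distortion has $\E_{c\sim q}\cost(c)$ in the numerator instead.

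For lower bounds we use the following standard metric $d_o$, for $o\in A$. Set $d_o(v,c)=1$ if $c\succeq_v o$, and $d_o(v,c)=3$ otherwise. Distinct agents are at distance $2$, and so are distinct alternatives. This is a consistent metric in which $\cost(o)=1$. It also explains the ex-post barrier. Suppose that two groups are unanimous and have opposite rankings, or, for Avg-of-Max, that every group contains two opposite rankings. Then every $c\ne o$ has cost $3$ under $d_o$. Choosing $o$ with $q(o)\le 1/m$ gives ex-post distortion at least $3-2/m$.

\paragraph{Lines.} Given a measure $q$ on $A$, the \emph{line} of agent $v$ places the alternatives consecutively from $0$, in decreasing order of her preference, giving $c$ a half-open interval of length $q(c)$. For a lottery $q$, let $U_v(c)=q(\{c':c'\succ_v c\})$ be the left endpoint of this interval, and let $c_v(\theta)$ be the alternative at position $\theta\in[0,1)$.

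\paragraph{Levels.} For a nonempty set $Z\subseteq A$ and an agent $v$, partition $A\setminus Z$ into
\[
B_v(Z)=\{c: z\succ_v c\text{ for all }z\in Z\}
\qquad\text{and}\qquad
D_v(Z)=A\setminus (Z\cup B_v(Z)).
\]
Given a consistent metric $d$ and an alternative $o$, let $Z_t=\{c:d(c,o)\le t\}$ for $t\ge0$. The sets $B_v(Z_t)$ bound the excess cost of $v$ from above, and the sets $D_v(Z_t)$ bound her optimal cost from below.

\begin{lemma}\label{lem:levels}
For every agent $v$ and alternative $c$,
\[
d(v,c)\le d(v,o)+\int_0^\infty \one[c\in B_v(Z_t)]\,dt
\qquad\text{and}\qquad
\int_0^\infty \one[c\in D_v(Z_t)]\,dt\le 2d(v,o).
\]
\end{lemma}
\begin{proof}
Among the alternatives $c'$ with $c\succeq_v c'$, choose one closest to $o$. The first integral equals $d(c',o)$, and the second equals $d(c,o)-d(c',o)$. Both claims follow from
\[
d(c,o)-d(v,o)\le d(v,c)\le d(v,c')\le d(v,o)+d(c',o).\qedhere
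\]
\end{proof}

\section{Breaking the Barrier of 3}\label{sec:stable}

For each objective we give a lower bound for all mechanisms, and then an upper bound that matches the order of the improvement over $3$.

\subsection{Max-of-Avg}

\begin{theorem}\label{thm:moa-lower}
For Max-of-Avg with $k$ groups, every mechanism has distortion at least $3-1/k$, even when all groups have the same size.
\end{theorem}
\begin{proof}
Take $k$ groups of size $\lambda$, and a separate block $A_g$ of $\lambda$ alternatives for each group $g$. The members of $g$ rank $A_g$ above all other alternatives, and they order $A_g$ by its $\lambda$ cyclic shifts. Given a lottery $q$, choose $g$ with $q(A_g)\le1/k$. For fixed $c\in A_g$ and uniformly random $v\in g$ and $o\in A_g$, we have $c\succeq_v o$ with probability $(\lambda+1)/(2\lambda)$. Hence some $o\in A_g$ satisfies
\[
\E_{v\in g}\,q(\{c:c\succeq_v o\})\le \frac{1+1/\lambda}{2k}.
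\]
Under $d_o$, the expected average cost of $g$ is at least $3-(1+1/\lambda)/k$. Let $\lambda\to\infty$.
\end{proof}

For the upper bound we use stable lotteries \cite{CRTW}; the form stated here is Theorem~3 and Lemma~2 of \cite{Shah}. Let $v$ be a random agent, drawn with rational probabilities, and let $s$ be a positive integer. There is a lottery $q$, called a \emph{stable $s$-lottery}, that depends only on the distribution of the ranking of $v$ and has two properties.
\begin{enumerate}
\item[(i)] $\E_v\big[q(B_v(\{o\}))^s\big]\le 1/(s+1)$ for every alternative $o$.
\item[(ii)] If $\theta\in[0,1]$ is independent of $v$ and has density $\psi(\theta)=(s+1)(1-\theta)^s$, then $c_v(\theta)$ has distribution $q$.
\end{enumerate}
We show that such a lottery protects every sufficiently large set of agents.

\begin{lemma}\label{lem:coalition}
Let $\kappa\ge2$ be an integer, $q$ a stable $3\kappa$-lottery, and $S$ a set of agents of probability $1/\kappa$. If $\E[d(v,o)\mid v\in S]\le C$ and $\E[d(v,o)\mid v\notin S]\le C$, then $\E[d(v,q)\mid v\in S]\le(3-\frac1{2\kappa})C$.
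\end{lemma}
\begin{proof}
Put $s=3\kappa$, $\tau=1/\kappa$ and $R=2C$, and let $V=c_v(\theta)$ be as in (ii). Define
\[
X=\int_0^\infty q(A\setminus Z_t)\,dt,\quad
L=\int_0^\infty\Pr[V\in B_v(Z_t)]\,dt,\quad
r_v(\theta)=\int_0^\infty\one[c_v(\theta)\in D_v(Z_t)]\,dt.
\]
By Lemma~\ref{lem:levels}, $0\le r_v(\theta)\le 2d(v,o)$. By (ii), $X=L+\E_v\int_0^1\psi r_v\le L+R$. The set $B_v(Z_t)$ is a final segment of the line of $v$, so
\[
\Pr[V\in B_v(Z_t)\mid v]=q(B_v(Z_t))^{s+1}\le q(A\setminus Z_t)\,q(B_v(\{o\}))^s .
\]
Thus (i) gives $L\le X/(s+1)$, and therefore $L\le R/s$.

By Lemma~\ref{lem:levels}, $d(v,q)-d(v,o)\le X-\int_0^1r_v$. Conditional on $v\in S$, the expectation of the right-hand side equals
\[
L+(1-\tau)\,\E\Big[\int_0^1\psi r_v\ \Big|\ v\notin S\Big]+\E\Big[\int_0^1(\tau\psi-1)r_v\ \Big|\ v\in S\Big]
\le R\Big(\frac1s+1-\tau+\int_0^1(\tau\psi-1)^+\Big).
\]
As $\psi$ is decreasing, the last integral is $\tau-\min_{\theta\in[0,1]}\big(\tau(1-\theta)^{s+1}+\theta\big)$. We claim that this minimum is at least $7\tau/12$. Write $\theta=y\tau$; the claim is clear for $y\ge1$. For $y\le1$, we have $(1-y/\kappa)^{3\kappa+1}\ge(1-y/2)^7$ because $\kappa\ge2$. Moreover, the minimum of $(1-y/2)^7+y$ on $[0,1]$ is $2-\frac{12}{7}(2/7)^{1/6}>7/12$. The expected excess cost is therefore at most $R(1+\tau/3-7\tau/12)=(2-\tau/2)C$.
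\end{proof}

\begin{theorem}\label{thm:moa-upper}
For Max-of-Avg with $k\ge2$ groups, there is a mechanism with distortion at most $3-1/(2k)$. If all groups have the same size, it needs only the rankings and $k$.
\end{theorem}
\begin{proof}
Draw $v$ uniformly from a uniformly random group, and return a stable $3k$-lottery. Apply Lemma~\ref{lem:coalition} to each group, with $o$ optimal and $C=\cost(o)$. If the groups have the same size, then $v$ is simply a uniformly random agent.
\end{proof}

\subsection{Avg-of-Max}

For this objective, the relevant parameter is the size of the groups.

\begin{theorem}\label{thm:aom-lower}
For Avg-of-Max with groups of size $\lambda$ and an unrestricted number of groups, every mechanism has distortion at least $3-1/\lambda$.
\end{theorem}
\begin{proof}
Let $m=\lambda k$, and index both the agents and the alternatives by $\mathbb Z_m$. Agent $v$ has the ranking $v\succ v+1\succ\dots\succ v-1$. The groups are the residue classes modulo $k$. For each $o$, the agents $o,o-1,\dots,o-k+1$ form a set $S_o$ with one member from each group. For a fixed $c$, uniformly random $o$ and uniformly random $v\in S_o$, we have $c\succeq_v o$ with probability $(k+1)/(2m)$. So for every lottery $q$, some $o$ satisfies
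\[
\cost(q)\ge\E_{v\in S_o}d_o(v,q)\ge 3-\frac{1+1/k}{\lambda}
\]
under $d_o$. Let $k\to\infty$.
\end{proof}

\begin{theorem}\label{thm:aom-upper}
For Avg-of-Max with groups of size at most $\lambda$, where $\lambda\ge2$, there is a mechanism with distortion at most $3-1/(2\lambda)$. If all groups have size $\lambda$, it needs only the rankings and $\lambda$.
\end{theorem}
\begin{proof}
Add copies of existing members until every group has size $\lambda$; this does not change the objective. Return a stable $3\lambda$-lottery $q$ for a uniformly random agent. Let $S$ contain, from each group, one agent that maximizes $d(v,q)$. Both $S$ and its complement contain equally many agents from every group. Hence the average of $d(v,o)$ over either set is at most $\cost(o)$, and Lemma~\ref{lem:coalition} applies.
\end{proof}

\section{Asymptotically Optimal Mechanisms for Max-of-Avg}\label{sec:main}

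We now match the lower bound of Theorem~\ref{thm:moa-lower} up to a lower-order term.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for Max-of-Avg with $k\ge2$ groups of arbitrary sizes, a polynomial-time mechanism has distortion at most $3-1/k+Ck^{-4/3}$.
\end{theorem}

The mechanism returns a lottery with the smallest distortion for the given rankings and groups. As for the sum of the costs \cite{GKM,CR}, it can be found by linear programming. For fixed $q$, $o$ and $g$, maximizing $\E_{v\in g}d(v,q)$ over consistent metrics with $\cost(o)\le1$ is a linear program of polynomial size. Its dual constraints are linear jointly in $q$ and the dual variables. Combining the duals for all pairs $(o,g)$ gives one linear program that minimizes the distortion over $q$.

It remains to show that a good lottery exists. For $k<64$ this follows from Theorem~\ref{thm:moa-upper} if $C$ is large enough. From now on, let
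\[
k\ge64,\qquad \tau=1/k,\qquad \eps=\tau^{1/3},
\]
so that $\eps\le1/4$ and $8\tau\le\eps$. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Reduction to Finitely Many Scenarios}

A \emph{scenario} $(d,o,g)$ consists of a consistent metric, an alternative and a group. By Lemma~\ref{lem:levels}, a lottery $q$ has distortion at most $1+2\alpha$ if every scenario satisfies
\begin{equation}\label{eq:scenario}
\E_{v\in g}\int_0^\infty q(B_v(Z_t))\,dt\le \alpha\cdot 2\,\cost(o).
\end{equation}
These constraints are linear in $q$. Suppose that no lottery satisfies all of them. By compactness and the minimax theorem, some nonnegative combination of finitely many of them is then violated by every lottery. The coefficients can be absorbed by scaling the metrics. It therefore suffices to fix a finite list of scenarios and find a lottery that satisfies the \emph{sum} of their constraints.

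In each scenario $(d,o,g)$ of the list, $Z_t$ takes finitely many values other than $A$. For each such value, create an \emph{item} $i$ with that set $Z_i$, the group $g_i=g$, and the length $\eta_i>0$ of the interval on which $Z_t=Z_i$. Let $I_g$ be the set of items with group $g$, and abbreviate $B_{iv}=B_v(Z_i)$ and $D_{iv}=D_v(Z_i)$. Let $R_g$ be the sum of $2\,\cost(o)$ over the scenarios with group $g$, and let $R=\sum_gR_g$. The sum of the left-hand sides of \eqref{eq:scenario} is
\[
\Phi(q)=\sum_i\eta_i\,\E_{v\in g_i}\,q(B_{iv}).
\]
Our goal is to find $q$ with
\begin{equation}\label{eq:goal}
\Phi(q)\le\big(1-\tau/2+O(\tau\eps)\big)R .
\end{equation}
We use only one property of the metrics. Let $u$ be a uniformly random member of any group, and let $X$ be a random alternative, possibly dependent on $u$. Lemma~\ref{lem:levels} gives
\begin{equation}\label{eq:cost}
\sum_{i\in I_g}\eta_i\Pr[X\in D_{iu}]\le R_g\qquad\text{for every group }g.
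\end{equation}
If some lottery has $q(Z_i)=1$ for all $i$, then $\Phi(q)=0$. We assume that there is no such lottery.

\subsection{A Stationary Lottery}

The basic idea is to pick a random item $J$ and let a random member of $g_J$ propose her favorite alternative in $Z_J$. Suppose that the members of $g_J$ rank another set $Z_i$ above $Z_J$. Then their proposals weaken the bound \eqref{eq:cost} for item $i$, but the proposals from $Z_i$ reduce the excess cost for item $J$, and the two effects cancel. Two items belong to the same group with probability at least $1/k$. For such pairs, the excess cost is incurred only half of the time, which yields the saving $\tau/2$. The construction below modifies this idea to handle sets of large probability and proposals that their proposer ranks low.

Given a lottery $q$, put $z_i=q(Z_i)$ and
\[
w_i=\frac{\eta_i}{W}\min\Big\{1,\frac{1-z_i}{1-2\eps}\Big\},\qquad
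\pi_g=\sum_{i\in I_g}w_i,\qquad f_g=\min\Big\{1,\frac{2\tau}{\pi_g}\Big\},
\]
where $W>0$ makes the $w_i$ sum to $1$, and $f_g=1$ if $\pi_g=0$. Note that $f_g\pi_g\le2\tau$. Let
\[
\Gamma(\theta)=\big((1-\theta/\eps)^+\big)^4,\qquad\text{so that}\qquad (4/\eps)\Gamma\le-\Gamma'\le4/\eps .
\]
Consider the following experiment, in which $U_u$ and $c_u$ refer to $q$.
\begin{enumerate}
\item Independently draw an item $J$ with probability $w_J$, a threshold $T$ uniformly from $[\eps,2\eps]$, and a position $Y\in[0,\eps)$ with $\Pr[Y\ge\theta]=\Gamma(\theta)$. Put $h=g_J$, and draw $u$ uniformly from $h$.
\item Call an item $i$ \emph{light} if $z_i<T$, and \emph{heavy} otherwise. Let $a_g$ and $b_g$ be the total weights $w_i$ of the light and the heavy items in $I_g$. These depend on $T$, and $a_g+b_g=\pi_g$.
\item Agent $u$ makes a \emph{proposal} $P$. If $J$ is light, $P$ is her favorite alternative in $Z_J$. The heavy case is described below.
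\item If $Y\ge U_u(P)$, the proposal is \emph{kept} and the \emph{vote} is $V=P$. Otherwise the vote is $V=c_u(Y)$, which $u$ prefers to $P$.
\end{enumerate}
The light case already determines the measures
\[
\nu_g(c)=\Pr[h=g,\ J\text{ light},\ \text{kept},\ V=c],\qquad \nu=\sum_g\nu_g,\qquad q^g=(q-f_g\nu_g)^+ .
\]
If $J$ is heavy, then $P$ is the alternative at a uniformly random position in $[0,f_hb_h)$ on the line of $u$ for the measure $q^h$. This is well defined because $q^h(A)\ge1-2\tau\ge f_hb_h$. Finally, let $\Lambda(c)=\Pr[c\succ_uV]$.

\begin{lemma}\label{lem:fixed}
There is a lottery $q$ for which $V$ has distribution $q$ and, for every alternative $c$,
\[
\Lambda(c)\le\eps/4\qquad\text{and}\qquad q(c)\ge\nu(c)+(4/\eps)\,q(c)\Lambda(c).
\]
\end{lemma}
\begin{proof}
Let $F(q)$ be the distribution of $V$. The quantities $w_i$, $f_g$, $\nu_g$ and $q^g$ are continuous in $q$. Given $T$, the probability that $J$ is heavy, $u=v\in g$ and $P=c$ is $1/(|g|f_g)$ times the length of the part of the interval of $c$, on the line of $v$ for $q^g$, that lies in $[0,f_gb_g)$. This is continuous at $q$ unless $T$ equals some $z_i$. By dominated convergence, the distribution of $(u,P)$ is continuous in $q$. Hence so are $F$ and $\Lambda$.

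Fix $c$, condition on $(u,P)$, and write $U=U_u(c)$. If $P\succeq_u c$, then $c\succ_uV$ is impossible. If $c\succ_uP$, then $c\succ_uV$ holds with probability $\Gamma(U+q(c))$. In this case, the proposal is replaced by $c$ with probability
\[
\Gamma(U)-\Gamma(U+q(c))\ge(4/\eps)\,q(c)\,\Gamma(U+q(c)).
\]
Replaced proposals do not contribute to $\nu$, so $F(q)(c)\ge\nu(c)+(4/\eps)q(c)\Lambda(c)$.

For $\zeta\in(0,1)$, Brouwer's theorem gives a lottery with $q(c)=(1-\zeta)F(q)(c)+\zeta/m$ for all $c$. It has full support, so $(1-\zeta)(4/\eps)\Lambda(c)\le1$ for all $c$. Any limit point of these lotteries as $\zeta\to0$ has the required properties.
\end{proof}

\subsection{Bounding the Excess Cost}

Fix the lottery $q$ of Lemma~\ref{lem:fixed}. Since $q\ge\nu$, we have $q^g=q-f_g\nu_g$. Scale all metrics by a common factor so that $W=1$. Then $w_i=\eta_i$ for every item that can be light, and every item satisfies $(1-2\eps)w_i\le\eta_i(1-z_i)\le w_i$. In particular, $\Phi(q)\le1$.

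We begin with three observations. First, $U_u(V)\le Y<\eps$, so
\begin{equation}\label{eq:top}
V\notin B_{iu}\qquad\text{whenever }z_i\ge\eps .
\end{equation}
Second, let $\ell_i=\Pr[V\in B_{iu}]$. For every $c\in Z_i$ we have $\ell_i\le\Lambda(c)\le\eps/4$. Applying \eqref{eq:cost} to $V$, conditional on $h$, and using \eqref{eq:top}, we get
\begin{equation}\label{eq:Rg}
R_g\ge\sum_{i\in I_g}\eta_i(1-z_i-\ell_i)\ge(1-2\eps)\pi_g .
\end{equation}
Third, define
\[
y=\min\{1,q(D_{Ju})/\eps\},\qquad M=\E\big[\one[J\text{ light}]\,y^2\big],\qquad \delta=\Pr[\text{not kept}].
\]
If $J$ is light, then $U_u(P)\le q(D_{Ju})$. If $J$ is heavy, then $U_u(P)\le f_hb_h+f_h\nu_h(A)\le4\tau$. As $1-\Gamma(\theta)\le4\min\{1,\theta/\eps\}$ and $M\le1$, it follows that
\begin{equation}\label{eq:delta}
\delta\le4\sqrt M+16\tau/\eps\le 4M^{1/3}+16\tau/\eps .
\end{equation}

For the analysis, add to the experiment a coin that succeeds with probability $f_h$, independently of everything else given $h$. Let $E_g$ be the event that $h=g$, the coin succeeds and the proposal is kept. For $i\in I_g$ and $v\in g$,
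\[
q(B_{iv})=f_g\nu_g(B_{iv})+q^g(A\setminus Z_i)-q^g(D_{iv}).
\]
By stationarity, $q^g(c)=\Pr[E_g,\ J\text{ heavy},\ V=c]+\Pr[\neg E_g,\ V=c]$. Therefore
\begin{equation}\label{eq:split}
\Phi(q)=S_1+S_2+S_3+S_4-\Delta_L-\Delta_H,
\end{equation}
where
\begin{align*}
S_1&=\sum_i\eta_if_{g_i}\,\E_{v\in g_i}\nu_{g_i}(B_{iv}), &
S_2&=\sum_i\eta_i\Pr[E_{g_i},\ J\text{ heavy},\ V\notin Z_i],\\
S_3&=\sum_i\eta_i\Pr[\neg E_{g_i},\ V\in D_{iu}], &
S_4&=\sum_i\eta_i\Pr[\neg E_{g_i},\ V\in B_{iu}],\\
\Delta_L&=\E\big[\one[J\text{ light}]\,q^h(D_{Ju})\big], &
\Delta_H&=\sum_i\eta_i\Pr[i\text{ heavy}]\,\E_{v\in g_i}q^{g_i}(D_{iv}).
\end{align*}
The next three lemmas bound these terms. For an item $j$ that can be light, write
\[
\mu_j(c)=\Pr[\text{kept},\ V=c\mid J=j,\ J\text{ light}].
\]
This is a measure on $Z_j$ of total mass at most $1$, and $\nu_g=\sum_{j\in I_g}w_j\Pr[j\text{ light}]\,\mu_j$.

\begin{lemma}\label{lem:S1}
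There are numbers $e_g\in[0,\pi_g]$ with $\sum_ge_g\le M^{1/3}$ such that
\[
S_1\le\sum_gf_g\big(\tfrac12\E[a_g^2]+e_gR_g\big).
\]
\end{lemma}
\begin{proof}
Fix $T$, $g$ and $v\in g$. We bound the sum of $\eta_iw_j\mu_j(B_{iv})$ over all $i\in I_g$ and all light $j\in I_g$. If $\mu_j(B_{iv})>0$, then $v$ ranks the last element of $Z_j$ strictly below the last element of $Z_i$. This relation is asymmetric, so the light items $i$ contribute at most $a_g^2/2$.

If $i$ is heavy and $\mu_j(B_{iv})>0$, then $Z_i\subseteq Z_j\cup D_{jv}$, and so $T\le z_j+q(D_{jv})$. Moreover, \eqref{eq:top} and \eqref{eq:cost} give
\[
\sum_{i\in I_g\text{ heavy}}\eta_i\,\mu_j(A\setminus Z_i)\le R_g .
\]
Averaging over $T$ and $v$ proves the bound on $S_1$ with
\[
e_g=\Pr[h=g,\ z_J<T\le z_J+q(D_{Ju})].
\]
Given $J$ and $u$, let $\sigma$ be the probability that $J$ is light. The condition on $T$ then has probability at most $\min\{\sigma,y\}\le(\sigma y^2)^{1/3}$. Jensen's inequality gives $\sum_ge_g\le M^{1/3}$.
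\end{proof}

\begin{lemma}\label{lem:S23}
We have
\[
S_2+S_3-\Delta_H\le\sum_g\big(f_g\E[a_gb_g]+(1-f_g\pi_g)R_g\big)+2\tau\delta+32\tau^2R/\eps .
\]
\end{lemma}
\begin{proof}
In $S_2$, condition on $T$ and separate the light items $i$ from the heavy ones. The light items contribute at most $\sum_gf_g\E[a_gb_g]$. Let $S_2'$ be the contribution of the heavy items. For these, $V\notin Z_i$ implies $V\in D_{iu}$ by \eqref{eq:top}. By the definition of a heavy proposal, for $v\in g$,
\[
\Pr[E_g,\ J\text{ heavy},\ u=v,\ V=c\mid T]\le q^g(c)/|g| .
\]
Hence $S_2'\le\Delta_H$. Also, \eqref{eq:cost} gives $S_2'\le\sum_gf_g\pi_gR_g\le2\tau R$.

Now consider the terms of $S_3$ with $i\in I_g$. With probability $1-f_g\pi_g$, either $h\ne g$ or the coin fails. Conditional on $h$ and the coin, $u$ is uniform in $h$. So these outcomes contribute at most $(1-f_g\pi_g)R_g$ by \eqref{eq:cost}.

In the remaining outcomes, $h=g$, the coin succeeds and the proposal is not kept. Condition on $T$ again. The light items contribute at most $\sum_g\pi_gf_g\Pr[h=g,\text{ not kept}]\le2\tau\delta$. For the heavy items, note that $V=c_u(Y)$ and that $Y$ has density at most $4/\eps$. So such an outcome with $u=v$ and $V=c$ has probability at most $(8\tau/\eps)q(c)/|g|$. Their contribution is thus at most
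\[
\frac{8\tau}{\eps}\sum_i\eta_i\Pr[i\text{ heavy}]\,\E_{v\in g_i}q(D_{iv})\le\frac{8\tau}{\eps}(\Delta_H+2\tau R).
\]
Here we wrote $q=q^g+f_g\nu_g$ and applied \eqref{eq:cost} to the measure $f_g\nu_g$, whose mass is at most $2\tau$. Finally, since $8\tau\le\eps$,
\[
S_2'-(1-8\tau/\eps)\Delta_H\le(8\tau/\eps)S_2'\le16\tau^2R/\eps .\qedhere
\]
\end{proof}

The next lemma is the cancellation between items. Its negative term will absorb the errors caused by replacing proposals.

\begin{lemma}\label{lem:S4}
We have
\[
S_4-\Delta_L\le\sum_g\tfrac12f_g\E[b_g^2]+4\tau\delta+2\tau^2/\eps-\eps M/6 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:top}, only items in $I_0=\{i:z_i<\eps\}$ contribute to $S_4$. These items are always light and have $\eta_i=w_i$. Put $p_i=\mu_i(A)$, and split each coefficient as $w_i=w_ip_i+w_i(1-p_i)$. Let $\up c$ denote the set of alternatives that $u$ strictly prefers to $c$.

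If $V\in B_{iu}$, then $Z_i\subseteq\up V$, and so $p_i=\mu_i(\up V)$. Averaging over the coin gives
\begin{align}
\sum_{i\in I_0}w_ip_i\Pr[\neg E_{g_i},\ V\in B_{iu}]
&\le\E\big[\nu(\up V)-\one[\text{kept}]\,f_h\nu_h(\up V)\big]\notag\\
&\le\E\big[(\nu-f_h\nu_h)(\up V)\big]+2\tau\delta .\label{eq:first}
\end{align}

For the second part, put $l(c)=4\Lambda(c)/\eps$ and $l_i=4\ell_i/\eps$, so that $l_i\le l(c)\le1$ for $c\in Z_i$. If $\nu(c)>0$, then Lemma~\ref{lem:fixed} gives $l(c)<1$ and $q(c)-\nu(c)\ge\nu(c)l(c)/(1-l(c))$. Since $\nu\ge\sum_{i\in I_0}w_i\mu_i$,
\[
\E\big[(q-\nu)(\up V)\big]=\sum_c\big(q(c)-\nu(c)\big)\Lambda(c)\ge\frac\eps4\sum_{i\in I_0:\,p_i>0}w_i\,\frac{p_il_i^2}{1-l_i}.
\]
For $p\in[0,1]$ and $l\in[0,1)$, the AM--GM inequality gives
\[
(1-p)l-\frac{pl^2}{1-l}=1+p-(1-l)-\frac p{1-l}\le(1-\sqrt p)^2 .
\]
If $p_i=0$, then $(1-p_i)l_i\le1=(1-\sqrt{p_i})^2$ holds directly. Hence
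\begin{equation}\label{eq:second}
\sum_{i\in I_0}w_i(1-p_i)\ell_i\le\E\big[(q-\nu)(\up V)\big]+\frac\eps4\sum_{i\in I_0}w_i(1-\sqrt{p_i})^2 .
\end{equation}
Write $\theta=U_u(P)$. For $i\in I_0$ we have $p_i=\E[\Gamma(\theta)\mid J=i]$, and the function $p\mapsto(1-\sqrt p)^2$ is convex. Adding \eqref{eq:first} and \eqref{eq:second}, we obtain
\begin{equation}\label{eq:S4}
S_4\le\E\big[q^h(\up V)\big]+2\tau\delta+\frac\eps4\,\E\Big[\one[J\text{ light}]\big(1-\sqrt{\Gamma(\theta)}\big)^2\Big].
\end{equation}

If $J$ is heavy, then $q^h(\up V)\le q^h(\up P)$ is at most the random position that defines $P$, whose mean is $f_hb_h/2$. These outcomes contribute at most $\sum_gf_g\E[b_g^2]/2$ to \eqref{eq:S4}.

If $J$ is light, then $\up V\subseteq\up P\subseteq D_{Ju}$. Put $x=(q(D_{Ju})-\theta-2\tau)^+$. The measure $q-q^h$ has mass at most $2\tau$, so
\[
q^h(D_{Ju})-q^h(\up V)=q^h(D_{Ju}\setminus\up P)+q^h(\up P\setminus\up V)\ge x+(\theta-Y)^+-2\tau\,\one[\text{not kept}].
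\]
Given $J$, $T$ and $u$, the mean of $(\theta-Y)^+$ is $\theta-\int_0^\theta\Gamma\ge\theta-\frac\eps4(1-\Gamma(\theta))$. With $y_0=\min\{1,\theta/\eps\}$, we have $\sqrt{\Gamma(\theta)}=(1-y_0)^2$, and so
\[
\theta-\frac\eps4\big(1-\Gamma(\theta)\big)-\frac\eps4\big(1-\sqrt{\Gamma(\theta)}\big)^2
=\theta-\frac\eps2\big(1-\sqrt{\Gamma(\theta)}\big)\ge\frac\eps2\,y_0^2 .
\]
Finally, $y\le y_0+\min\{1,x/\eps\}+2\tau/\eps$. Thus $y^2\le3(y_0^2+x/\eps+4\tau^2/\eps^2)$, which implies
\[
x+\frac\eps2\,y_0^2\ge\frac{\eps y^2}6-\frac{2\tau^2}\eps .
\]
Taking expectations over the light outcomes and substituting into \eqref{eq:S4} proves the lemma.
\end{proof}

We can now combine the three bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify \eqref{eq:goal}. If $R\ge1+\tau$, then $\Phi(q)\le1\le(1-\tau/2)R$. So assume $R<1+\tau$. By \eqref{eq:Rg}, we also have $R\ge1/2$.

Substitute Lemmas~\ref{lem:S1}--\ref{lem:S4} into \eqref{eq:split}. As $\frac12a_g^2+a_gb_g+\frac12b_g^2=\frac12\pi_g^2$ for every value of $T$,
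\[
\Phi(q)\le R-\sum_gf_g(\pi_g-e_g)R_g+\frac12\sum_gf_g\pi_g^2+6\tau\delta-\frac{\eps M}6+O(\tau^2/\eps).
\]
By \eqref{eq:Rg}, $e_g\le\pi_g$ and $f_g\pi_g\le2\tau$,
\[
f_g(\pi_g-e_g)R_g\ge f_g\pi_g^2-4\tau\eps\,\pi_g-2\tau e_g .
\]
In addition, $f_g\pi_g^2=\min\{\pi_g^2,2\tau\pi_g\}\ge2\tau\pi_g-\tau^2$. Summing over the $k$ groups gives $\sum_gf_g\pi_g^2\ge\tau$. Together with \eqref{eq:delta} and $\sum_ge_g\le M^{1/3}$, this yields
\[
\Phi(q)\le R-\frac\tau2+26\tau M^{1/3}-\frac{\eps M}6+O(\tau\eps+\tau^2/\eps).
\]
Write $M=\tau\xi^3$ with $\xi\ge0$. Since $\eps=\tau^{1/3}$, the two terms involving $M$ add up to $\tau\eps(26\xi-\xi^3/6)$, which is at most $O(\tau\eps)$. Also $\tau^2/\eps\le\tau\eps$. Hence $\Phi(q)\le R-\tau/2+O(\tau\eps)$, and $1/2\le R<1+\tau$ gives \eqref{eq:goal}.

By the reduction, some lottery satisfies \eqref{eq:scenario} in every scenario with $\alpha=1-\tau/2+O(\tau\eps)$. Its distortion is at most $1+2\alpha=3-1/k+O(k^{-4/3})$.
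\end{proof}

\section{Conclusion and Open Problems}

We showed that, when costs are evaluated in expectation and compared with the best single alternative, randomization beats the metric distortion of $3$ under both group-fair objectives. The improvement is $\Theta(1/k)$ for Max-of-Avg with $k$ groups, and $\Theta(1/\lambda)$ for Avg-of-Max with groups of size at most $\lambda$. For Max-of-Avg we also determined the leading constant.

Several questions remain. Is $3-1/\lambda$ asymptotically tight for Avg-of-Max? Can $3-(1-o(1))/k$ be achieved for Max-of-Avg with groups of equal size without knowing the partition? Our proof of Theorem~\ref{thm:main} uses the partition throughout. We also do not know the exact distortion for any fixed $k\ge2$; for two groups, our bounds are $5/2$ and $11/4$. Comparing against the best lottery would give a more demanding benchmark. Finally, our results do not settle the question of \cite{AAJV} about the optimal distortion of deterministic mechanisms that know the groups.

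\end{document}
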